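# The Price of a Slow Timescale in Online Convex Provisioning with Euclidean Switching Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many systems fix some decisions once per time frame, before its demand is known, and revise others in every time slot. We study this setting with $n$ slow and $m$ fast continuous variables, Euclidean switching costs on both, and nonnegative convex service costs. The Lipschitz constants of these costs in the slow variables sum to at most a known $\rho$ per frame. With $d=n+m$, delaying an optimal one-timescale algorithm gives competitive ratio $O((1+\rho)d)$. We show that this multiplicative loss is avoidable: a deterministic algorithm has ratio $O((d+\rho\sqrt d)\log 2d)$ on every horizon, even against an offline optimum that changes all variables in every slot. On an unconstrained domain, every algorithm has ratio $\Omega(d+\rho\sqrt n)$. The bounds agree up to the logarithm when $m=O(n)$ or $\rho\le\sqrt d$. The main step is an amortized inequality showing that the functional Steiner point predicts the next cost much better than its movement suggests.**

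## I. Introduction

An edge or cloud operator controls resources that respond at different speeds. Capacity is committed for a whole time frame in advance, whereas workload is placed slot by slot as demand arrives. Changing either decision can be costly.

You, Jiao, Bhattacharya and Zhang [1] study such a system and compare it with the best dynamic offline solution. They ask whether and how one-timescale algorithms can be adapted to two timescales with provable guarantees. Their own adaptation charges the damage done by an outdated decision to the switching cost. The competitive ratio is then multiplied by a factor that grows linearly with the frame length.

For general convex costs, the same charging argument gives the best horizon-independent bound that we know of. With one timescale and $d$ variables, the optimal ratio is $\Theta(d)$ [3]–[5]. Run such an algorithm, but update the slow variables only at frame boundaries. If a frame's cost has total Lipschitz constant $\rho$ in those variables, the extra cost is at most $\rho$ times the movement, and the ratio is $O((1+\rho)d)$. Since linear movement is unavoidable [5], a better one-timescale algorithm cannot improve this argument.

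This paper replaces the product by a sum. For Euclidean switching costs, we obtain the ratio
$$O\big((d+\rho\sqrt d)\log 2d\big).$$
Thus, up to a logarithmic factor, a slow timescale costs nothing until $\rho$ reaches $\sqrt d$.

First, we design a slow-timescale learner that commits before seeing each cost. For $G$-Lipschitz costs, it pays a constant times the service cost of any comparator path, plus $O(d+G\sqrt{d\log 2d})$ times the length of that path. The learner is a version of Sellke's functional Steiner point [3]. What is new is the analysis of its predictions.

Next, we design a fast-timescale algorithm that tolerates a poor starting point. Up to a factor $O(\sqrt{\log(m+2)})$, it pays $m$ per unit of comparator movement but only $\sqrt m$ per unit of initial error. It adapts the nested-chasing scheme of Chen, Liang and Wang [6] to requests that are not nested.

Finally, we combine the two algorithms and give a lower bound.

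The results concern continuous decisions and general convex costs. They do not cover the integer decisions or the weighted $\ell_1$ switching cost of [1]. The algorithms use exact integrals, and we make no claim about running time.

## II. Model Formulation

### A. Settings and Notations

**Timescales.** Time is divided into frames $t=1,\dots,T$, and frame $t$ has slots $\tau=1,\dots,S_t$. Neither $T$ nor $S_t$ need be known in advance.

**Two-Timescale Decisions.** The slow decision $y_t$ lies in a closed convex set $\mathcal Y\subseteq\mathbb R^n$ containing $0$. It is chosen before frame $t$ and held throughout it. The fast decision $z_{t\tau}\in\mathbb R^m$ is chosen after the cost of its slot is revealed. Both start at $0$. We allow $n\ge1$ and $m\ge0$, and put $d=n+m$.

**Service Costs.** Each slot has a convex, lower semicontinuous cost $c_{t\tau}:\mathcal Y\times\mathbb R^m\to[0,\infty]$ that is not identically infinite. For a known $\rho>0$, we assume
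$$c_{t\tau}(y,z)\le c_{t\tau}(y',z)+G_{t\tau}|y-y'|,\qquad \sum_\tau G_{t\tau}\le\rho. \tag{1}$$
No Lipschitz condition is imposed on $z$, so hard constraints on the fast decision are allowed.

Fast variables without a switching cost can be minimized out of $c_{t\tau}$ and do not count towards $m$. For example, the routing, operating and shortage costs of [1] satisfy (1) with $m=0$.

**Conventions.** The norm $|\cdot|$ is Euclidean, $\mathbb B_r$ is the closed ball of radius $r$ about $0$, and $\gamma$ is the standard Gaussian measure or density on $\mathbb R^d$. The unsubscripted letters $C,c$ denote positive absolute constants that may change from line to line.

### B. Problem Formulation

With $z_{t0}$ denoting the last fast decision before frame $t$, the online cost is
$$\mathrm{ALG}=\sum_t|y_t-y_{t-1}|+\sum_t\sum_\tau\big(c_{t\tau}(y_t,z_{t\tau})+|z_{t\tau}-z_{t,\tau-1}|\big).$$
Let $\mathrm{OPT}$ be the least service plus switching cost of an offline solution that may change both $y$ and $z$ in every slot. An algorithm is $r$-competitive if $\mathrm{ALG}\le r\,\mathrm{OPT}$ on every input.

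**Challenges.** There are two obstacles.

- *Uncertainty.* The cost of choosing $y_t$ early must be bounded without charging it to the algorithm's movement.
- *Coupling.* The fast algorithm faces a new slow decision in every frame. A standard chasing algorithm, restarted each frame, would pay $m$ per unit of error in its starting point.

## III. Two-Timescale Online Learning Framework

### A. Problem Transformation

We summarize frame $t$ by the function
$$F_t(y,z)=\min_{z_1,\dots,z_{S_t}}\Big\{\sum_\tau c_{t\tau}(y,z_\tau)+40m\sum_{\tau\ge2}|z_\tau-z_{\tau-1}|+\sqrt m\,|z_{S_t}-z|\Big\}. \tag{2}$$
It is finite, nonnegative and convex on $\mathcal X=\mathcal Y\times\mathbb R^m$. By (1), it is $G$-Lipschitz with $G=\rho+\sqrt m$.

### B. Decomposition across Timescales

Before frame $t$, the slow algorithm chooses $x_t=(y_t,\bar z_t)$. The fast algorithm serves the frame as if it started at the *anchor* $\bar z_t$. Afterwards, the slow algorithm receives the value and one subgradient of $F_t$ at $x_t$.

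**Fast-Timescale Algorithm.** Let $m\ge1$. Fix a frame, translate its anchor to $0$, and write $c_\tau=c_{t\tau}(y_t,\cdot)$. Define $V_0=0$ and
$$V_\tau(z)=\min_w\{V_{\tau-1}(w)+c_\tau(w)+40m|z-w|\},\qquad \psi_\tau=\min_z\{V_\tau(z)+\sqrt m|z|\}.$$
The functions $V_\tau$ are convex, $40m$-Lipschitz and nondecreasing in $\tau$. Moreover, $\psi_{S_t}=F_t(x_t)$.

Put $\lambda_i=2^{i/4}$ and $\sigma_i=2^{-i}\lambda_i$. Let $J\ge1$ be the least integer with $\lambda_J\ge\sqrt m$, and put $\varepsilon_0=1/(m2^{J+1})$. Let $\zeta,\zeta_0,\dots,\zeta_{J-1}\in\mathbb R^m$ be independent, with density proportional to $e^{-\sqrt m|\zeta|}$. Then $\mathbb E|\zeta|=\sqrt m$ and $\mathbb E|\zeta|^2=m+1$.

For a convex function $\Phi$, write
$$M_i\Phi(x)=\min_z\{\Phi(z)+2^{i-1}|z-x|^2\},$$
and let $P_i\Phi(x)$ be the minimizer. Define
$$\Phi^\tau_{J+1}=V_\tau,\qquad \Phi_i^\tau(w)=\mathbb E\,M_i\Phi^\tau_{i+1}(w+\sigma_i\zeta)\quad(0\le i\le J).$$
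Let $\chi_{\rm f}$ be a radial, $1$-Lipschitz function with values in $[0,1]$, equal to $1$ on $\mathbb B_{2\sqrt m}$ and to $0$ outside $\mathbb B_{3\sqrt m}$. Set
$$Z_\tau(w)=\frac{\mathbb E[\chi_{\rm f}(\zeta)\,P_JV_\tau(w+\sigma_J\zeta)]}{\mathbb E\chi_{\rm f}(\zeta)},\qquad 
\mathcal G=\Big\{\sum_{i<J}\lambda_i|\zeta_i|\le2\sqrt m\sum_{i<J}\lambda_i\Big\}.$$
By Markov's inequality, both $\mathbb E\chi_{\rm f}(\zeta)$ and $\Pr(\mathcal G)$ are at least $1/2$.

> **Algorithm 1: Fast-Timescale Online Algorithm**
>
> *Base rule, used while $\psi_\tau\le m$.* Steps 1–3 are defined for every realization of $\zeta_0,\dots,\zeta_{J-1}$.
>
> 1. For $\tau\ge0$, put $w_0^\tau=0$ and $w_{i+1}^\tau=P_i\Phi^\tau_{i+1}(w_i^\tau+\sigma_i\zeta_i)$ for $i<J$.
> 2. For $\tau\ge1$, put $\delta_{i\tau}=(\Phi_i^\tau-\Phi_i^{\tau-1})(w_i^\tau)$ and $\delta_\tau=\delta_{J\tau}+\sum_{i=1}^J\delta_{i\tau}/\lambda_i$.
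> 3. *Refresh* the center to $\bar w_\tau=w_J^\tau$ at $\tau=0$, and whenever the sum of the $\delta$'s since the last refresh, including $\delta_\tau$, is at least $\varepsilon_0$. Otherwise keep $\bar w_\tau=\bar w_{\tau-1}$.
> 4. Play $\mathbb E[Z_\tau(\bar w_\tau)\mid\mathcal G]$.
>
> *Choice of scale.* The rule at scale $\beta$ applies the base rule, from slot 1, to the costs $c_\tau(\beta\,\cdot)/\beta$ and multiplies its output by $\beta$. If $\psi_\tau=0$, play $0$. Otherwise follow the rule with the smallest $\beta\in2^{\mathbb Z}$ such that $\psi_\tau\le\beta m$.

**Slow-Timescale Algorithm.** Put $R=4\sqrt d$ and $\Lambda=R+3$. Let $K=O(\sqrt{\log 2d})$ be given by Lemma 1 below with $\varepsilon=1/(4\Lambda^2)$, and put $\kappa=KG+\sqrt d$.

Let $\chi$ be a $1$-Lipschitz function with values in $[0,1]$, equal to $1$ on $\mathbb B_{R+1}$ and to $0$ outside $\mathbb B_{R+2}$. The measure $\mu=\chi\gamma$ has mass at least $1/2$.

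> **Algorithm 2: Slow-Timescale Online Algorithm**
>
> Start with $W_0(x)=\Lambda|x|$. In frame $t$:
>
> 1. Put $U_t(p)=\sup_{x\in\mathcal X}\{\langle p,x\rangle-W_{t-1}(x)\}$ for $p\in\mathbb B_\Lambda$.
> 2. Play $x_t=\int\nabla U_t\,d\mu\,/\int d\mu$.
> 3. Receive $F_t(x_t)$ and a subgradient $\nabla_t$ with $|\nabla_t|\le G$. Put $\ell_t(x)=\kappa^{-1}\big(F_t(x_t)+\langle\nabla_t,x-x_t\rangle\big)^+$.
> 4. Put $W_t(x)=\min_{v\in\mathcal X}\{W_{t-1}(v)+\ell_t(v)+\Lambda|x-v|\}$.

For almost every $p\in\mathbb B_{R+2}$, the gradient $\nabla U_t(p)$ is the maximizer in step 1. Hence $x_t\in\mathcal X$.

## IV. Competitive Analysis

**Theorem 1.** *In the model of Section II, Algorithms 1 and 2 together are $O((d+\rho\sqrt d)\log 2d)$-competitive. If $m=0$, Algorithm 2 is $O(n+\rho\sqrt{n\log 2n})$-competitive.*

Let $v_t$ be the state of the offline optimum at the end of frame $t$, with $x_0=v_0=0$. Theorem 1 follows from the chain
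$$\begin{aligned}
\mathrm{ALG}&\le r_1\sum_t\big(F_t(x_t)+|x_t-x_{t-1}|\big)&&\text{(3a)}\\
&\le32r_1\sum_t\big(F_t(v_t)+r_2|v_t-v_{t-1}|\big)&&\text{(3b)}\\
&\le32r_1(r_2+r_3)\,\mathrm{OPT},&&\text{(3c)}
\end{aligned}$$
where
$$r_1=O\big(\sqrt{\log(m+2)}\big),\qquad r_2=O\big(d+(\rho+\sqrt m)\sqrt{d\log 2d}\big),\qquad r_3=\max\{1,\rho,40m\}.$$

To prove (3c), substitute the offline fast decisions into (2). By (1), replacing the offline slow decisions by their end-of-frame value adds at most $\rho$ times their movement within the frame. Thus $\sum_tF_t(v_t)\le r_3\mathrm{OPT}$. Also $\sum_t|v_t-v_{t-1}|\le\mathrm{OPT}$. The next two subsections give (3a) and (3b).

### A. Fast-Timescale Guarantee

**Theorem 2.** *For $m\ge1$, the service and switching cost of Algorithm 1 in frame $t$, starting from $\bar z_t$, is at most $C\sqrt{\log(m+2)}\,F_t(y_t,\bar z_t)$.*

*Proof.* See Appendix A. □

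The move between two frames is at most the cost of returning to the old anchor, moving to the new one, and leaving it. The return costs no more than the movement in the old frame. This proves (3a) for $m\ge1$. For $m=0$, (3a) is an equality with $r_1=1$.

### B. Slow-Timescale Guarantee

Inequality (3b) is an instance of the following theorem.

**Theorem 3.** *Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex with $0\in\mathcal X$, and let $F_t:\mathcal X\to[0,\infty)$ be convex and $G$-Lipschitz. Algorithm 2 chooses $x_t$ before seeing $F_t$. For every path $v_0=0,v_1,\dots,v_T$ in $\mathcal X$, it satisfies*
$$\sum_t\big(F_t(x_t)+|x_t-x_{t-1}|\big)\le32\sum_t\big(F_t(v_t)+2\kappa\Lambda|v_t-v_{t-1}|\big),$$
*where $\kappa\Lambda=O(d+G\sqrt{d\log 2d})$.*

*Proof.* See Appendix B. □

The decrease of $U_t$ pays for the prediction loss, unless that decrease lies in a far Gaussian tail in the direction of the subgradient. Such a step can lose a factor of order $\sqrt d$. However, $U_t$ is then nearly affine in that direction, to an accuracy controlled by the loss. The next lemma turns this flatness into a bound on all the tails together, regardless of their number.

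**Lemma 1.** *For every $\varepsilon\in(0,1)$ there is $K\ge2$, with $K=O(\sqrt{\log(2d/\varepsilon)})$, for which the following holds. Let $0=U_1\ge\dots\ge U_{T+1}\ge-B$ be convex functions on $\mathbb B_\Lambda$. For unit vectors $g_t$ and reals $b_t$, put*
$$h_t=U_t-U_{t+1},\qquad u_t=\partial_{g_t}U_t-b_t,\qquad q_t=\int_{\mathbb B_{R+1}}|u_t|\,d\gamma.$$
*If $X=(\theta,\xi)$ is standard Gaussian in $\mathbb R^d\times\mathbb R^d$, then*
$$\sum_t\mathbb E\big[h_t(\theta);\ \langle\theta,g_t\rangle>K,\ |X|\le R\big]\le\varepsilon\Big(B+\sum_tq_t\Big).$$

*Proof.* See Appendix C. □

### C. Lower Bound

**Theorem 4.** *For $\mathcal Y=\mathbb R^n$ and every $\rho>0$, each deterministic or randomized algorithm has competitive ratio $\Omega(d+\rho\sqrt n)$. This holds even with one slot per frame.*

*Proof.* See Appendix D. □

For $\mathcal Y=\mathbb R^n$, Theorem 1 is therefore optimal up to $O(\log 2d)$ when $m=O(n)$ or $\rho\le\sqrt d$. If moreover $m=0$ and $\rho\le\sqrt{n/\log 2n}$, the optimal ratio is $\Theta(n)$. This is the same order as for a controller that acts in every slot after seeing its cost.

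## V. Related Work

**Single-Timescale Optimization.** Friedman and Linial [2] introduced convex body chasing, and Lin et al. [8] studied its functional version for server provisioning. Sellke [3] and Argue et al. [4] obtained ratio $O(d)$, building on the Steiner point method of Bubeck et al. [7]. Christianson [5] proved the matching lower bound. Covering problems admit smaller ratios through regularization [9], and Theorem 4 is not a claim about that subclass.

Algorithm 2, its movement bound and its use of one subgradient follow [3]. Sellke also notes that bounding first-order errors by movement costs $O(Gd)$ in the ratio. His bound for $N$ requests gives $O((1+\rho)\sqrt{d\log N})$ after delaying, which can be better than Theorem 1 on short horizons.

The perturbed proximal levels and lazy centers of Algorithm 1 are adapted from [6]. Applying them to a work function also requires that the proximal points pay the current service cost, which is Step 4 of Appendix A.

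**Multi-Timescale Optimization and Learning.** Besides [1], Goel et al. [10] decompose control across timescales using predictions, and Liu et al. [11] bound static regret for bi-level provisioning. Pan et al. [12] treat delayed feedback under strong convexity. Qiu et al. [13] bound dynamic regret with delays and movement costs. Sakaue [14] gives horizon-free small-loss bounds against a fixed decision. To our knowledge, these results do not yield a horizon-independent ratio of smaller order than $(1+\rho)d$ for the present problem.

## VI. Conclusion

For convex provisioning with Euclidean switching costs, a slow timescale adds at most about $\rho\sqrt d$ to the one-timescale ratio $d$, up to a logarithmic factor. Three questions remain: whether the logarithm is needed, whether $\rho\sqrt d$ can be reduced to $\rho\sqrt n$ when $m\gg n$, and what happens in other norms. The proof of Lemma 1 depends on rotational symmetry.

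## Appendix

Auxiliary notation is local to each part.

### A. Proof of Theorem 2

We use standard properties of the Moreau envelope. The map $P_i\Phi$ is nonexpansive, and
$$\nabla M_i\Phi(x)=2^i(x-P_i\Phi(x))\in\partial\Phi(P_i\Phi(x))$$
is $2^i$-Lipschitz in $x$. Each $\Phi_i^\tau$ is convex, nonnegative, $40m$-Lipschitz and nondecreasing in $\tau$, with $\Phi_i^0=0$. For $i\le J$, its gradient is $2^i$-Lipschitz. Steps 1–4 analyze the base rule on the slots with $\psi_\tau\le m$.

*Step 1: total increments.* Let $z$ attain $\psi_\tau$. Then $|z|\le\sqrt m$, so $V_\tau(z)+|z|^2/2\le m$. Using $z$ as a candidate at every level gives
$$\Phi_0^\tau(0)\le V_\tau(z)+\frac{|z|^2}2+\frac{m+1}2\sum_{i\ge0}2^{-i/2}\le5m. \tag{4}$$
Using the new minimizer as a candidate in the old problem gives
$$(M_i\Phi^\tau_{i+1}-M_i\Phi^{\tau-1}_{i+1})(x)\ge(\Phi^\tau_{i+1}-\Phi^{\tau-1}_{i+1})(P_i\Phi^\tau_{i+1}(x)). \tag{5}$$
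Since $w_i^\tau$ is independent of $\zeta_i$, (5) implies $\mathbb E\delta_{i+1,\tau}\le\mathbb E\delta_{i\tau}$. The terms $\delta_{0\tau}$ telescope. By (4) and $\Pr(\mathcal G)\ge1/2$,
$$\mathbb E\Big[\sum_\tau\delta_\tau\,\Big|\,\mathcal G\Big]\le Cm. \tag{6}$$

*Step 2: gradients of increments.* For $s<\tau$ and $i\le J$, let $H=\Phi_i^\tau-\Phi_i^s$. Then $H(w)=\mathbb EH^\circ(w+\sigma_i\zeta)$, where $H^\circ$ is nonnegative and $80m$-Lipschitz. Integration by parts gives
$$\sigma_i\nabla H(w)=\sqrt m\;\mathbb E\big[H^\circ(w+\sigma_i\zeta)\,\zeta/|\zeta|\big].$$
For a unit vector $v$, the event $\sqrt m\langle v,\zeta/|\zeta|\rangle>k$ has probability at most $e^{-k^2/2}$. The $L^2$ norm of $H^\circ(w+\sigma_i\zeta)$ is at most $H(w)+80m\sqrt{m+1}$. Apply Cauchy–Schwarz on that event. Since $2^J\le2m^2$, there is $K'=O(\sqrt{\log(m+2)})$, with $K'\ge1$, such that
$$\sigma_i|\nabla H|\le\min\{\sqrt m\,H,\ K'H+\varepsilon_0\}. \tag{7}$$
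By the first bound, $H$ changes by a factor of at most $3$ over a distance of $2^{-J}/\sqrt m$.

*Step 3: movement of the center.* For $1\le i\le J$, the optimality condition for $w_i^\tau$ can be rewritten as
$$w_i^\tau=P_{i-1}\Phi_i^s\big(w^\tau_{i-1}+\sigma_{i-1}\zeta_{i-1}-2^{1-i}\nabla(\Phi_i^\tau-\Phi_i^s)(w_i^\tau)\big).$$
Nonexpansiveness therefore gives, for all $k\le J$,
$$|w_k^\tau-w_k^s|\le\sum_{i=1}^J\frac{2\sigma_i}{\lambda_i}\big|\nabla(\Phi_i^\tau-\Phi_i^s)(w_i^\tau)\big|. \tag{8}$$
In particular, $|w_k^\tau-w_k^{\tau-1}|\le2\sqrt m\,\delta_\tau$.

Suppose $s$ is a refresh time and there is no refresh in $(s,\tau]$. On this interval each $w_i$ travels at most $2\sqrt m\,\varepsilon_0=2^{-J}/\sqrt m$. By Step 2,
$$(\Phi_i^\tau-\Phi_i^s)(w_i^\tau)\le3\sum_{s<l\le\tau}\delta_{il},\qquad (\Phi_J^\tau-\Phi_J^{\tau-1})(\bar w_\tau)\le3\delta_{J\tau}. \tag{9}$$
The second inequality also holds at refresh times.

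For consecutive refresh times $s<s'$, apply (8) and the second bound in (7) to the pairs $(s,s'-1)$ and $(s'-1,s')$. Together with (9), this yields
$$|\bar w_{s'}-\bar w_s|\le C\Big(K'\sum_{s<l\le s'}\delta_l+\varepsilon_0\Big)\le CK'\sum_{s<l\le s'}\delta_l. \tag{10}$$

*Step 4: cost of the output.* The map $Z_\tau$ is nonexpansive. Write $P_JV=\mathrm{id}-2^{-J}\nabla M_JV$ and integrate by parts against $\chi_{\rm f}$ times the density of $\zeta$. This gives
$$|Z_\tau(w)-Z_{\tau-1}(w)|\le\frac{2(\sqrt m+1)}{\lambda_J}(\Phi_J^\tau-\Phi_J^{\tau-1})(w).$$
The coefficient is at most $4$. By (9) and (10), the path $Z_\tau(\bar w_\tau)$ has length at most $CK'\sum_\tau\delta_\tau$.

For the service cost, assume $\mathcal G$ and $|\zeta|\le3\sqrt m$. Put $x=\bar w_\tau+\sigma_J\zeta$, $p=P_JV_\tau(x)$ and $g=\nabla M_JV_\tau(x)\in\partial V_\tau(p)$. We first bound $|g|$.

Nonnegativity, smoothness and (4) give $|\nabla\Phi_0^\tau(0)|\le\sqrt{10m}$. For $i<J$, we have
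$$\nabla\Phi^\tau_{i+1}(w^\tau_{i+1})=\nabla M_i\Phi^\tau_{i+1}(w_i^\tau+\sigma_i\zeta_i).$$
This vector is within $\lambda_i(|\zeta_i|+\sqrt m)$ of its mean over $\zeta_i$, which is $\nabla\Phi_i^\tau(w_i^\tau)$. In the same way, $|g-\nabla\Phi_J^\tau(w_J^\tau)|\le1+4\lambda_J\sqrt m$. Since $\lambda_J\le2^{1/4}\sqrt m$,
$$|g|\le\sqrt{10m}+1+4\sqrt m\sum_{i\le J}\lambda_i<40m.$$

If $w$ attains the minimum defining $V_\tau(p)$, then
$$V_\tau(p)\ge V_\tau(w)+40m|p-w|\ge V_\tau(p)+(40m-|g|)|p-w|.$$
Hence $w=p$, and $c_\tau(p)=V_\tau(p)-V_{\tau-1}(p)$. Jensen's inequality, (5) and (9) now give $c_\tau(Z_\tau(\bar w_\tau))\le6\delta_{J\tau}$.

Average over $\mathcal G$ and use convexity and (6). The base rule costs at most $CK'm$. It starts at $0$, because $Z_0(\bar w_0)=\sum_{i<J}\sigma_i\zeta_i$ and $\mathcal G$ is symmetric.

*Step 5: choice of scale.* While $\psi_\tau=0$, all costs so far vanish at $0$. By scaling, the rule at scale $\beta$ costs at most $CK'\beta m$ while $\psi_\tau\le\beta m$. Joining its trajectory from $0$ and later returning to $0$ at most triples this bound. The scales used are distinct powers of two, and the largest is at most $2\psi_{S_t}/m$. The total cost is at most $CK'\psi_{S_t}=CK'F_t(x_t)$. □

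### B. Proof of Theorem 3

For $p\in\mathbb B_\Lambda$, a final move cannot improve the supremum defining $U_{t+1}$. Thus
$$U_{t+1}(p)=\sup_{v\in\mathcal X}\{\langle p,v\rangle-W_{t-1}(v)-\ell_t(v)\}. \tag{11}$$
Since $0\le\ell_t\le F_t/\kappa$, we have $0=U_1\ge\dots\ge U_{T+1}\ge-B$, where
$$B=\kappa^{-1}\sum_tF_t(v_t)+2\Lambda\sum_t|v_t-v_{t-1}|.$$
Put $h_t=U_t-U_{t+1}$ and $D_t=\int_{\mathbb B_{R+2}}h_t\,d\gamma$, so that $\sum_tD_t\le B$.

*Movement.* We have $x_1=0$ and $|\nabla\mu|\le\Lambda\gamma$. Integration by parts gives $|x_{t+1}-x_t|\le2\Lambda D_t$. Since $\Lambda\le7\sqrt d\le7\kappa$, the total movement is at most $14\kappa B$.

*Loss in one frame.* If $\nabla_t=0$, then $h_t$ is the constant $F_t(x_t)/\kappa$. In this case put $\omega_t=D_t$, so that $F_t(x_t)\le2\kappa\omega_t$.

Otherwise write $\ell_t(x)=\eta_t(\langle g_t,x\rangle-b_t)^+$, with $|g_t|=1$ and $0<\eta_t\le1/K$. Define $u_t,q_t$ as in Lemma 1, and put $\omega_t=\eta_t\int u_t^+\,d\mu$. The definition of $x_t$ gives
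$$\eta_t\int u_t\,d\mu=\frac{F_t(x_t)}{\kappa}\int d\mu\ge0.$$
Consequently,
$$F_t(x_t)\le2\kappa\omega_t,\qquad q_t\le2\omega_t/\eta_t. \tag{12}$$

For $p\in\mathbb B_{R+2}$ and $0\le s\le\eta_t$, (11) gives $U_{t+1}(p)\le U_t(p-sg_t)+sb_t$. By convexity, $u_t(p-sg_t)$ is nonincreasing in $s$. Optimizing over $s$ yields
$$h_t(p)\ge\underline h_t(p):=\int_0^{\eta_t}u_t^+(p-sg_t)\,ds.$$
Almost everywhere, $\partial_{g_t}\underline h_t(p)=u_t^+(p)-u_t^+(p-\eta_tg_t)$ and $\underline h_t(p)\ge\eta_tu_t^+(p-\eta_tg_t)$. Hence $\eta_tu_t^+\le\underline h_t+\eta_t\partial_{g_t}\underline h_t$. Integrating against $\mu$ and then by parts gives
$$\omega_t\le\int_{\mathbb B_{R+2}}h_t(p)\big(2+\eta_t\langle p,g_t\rangle^+\big)\,d\gamma(p). \tag{13}$$

*Total loss.* Call $t$ active if $\nabla_t\ne0$ and $\eta_t>1/\Lambda$. An inactive frame has $\omega_t\le3D_t$. By (12) and (13), an active frame has $q_t\le2\Lambda\omega_t$ and
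$$\omega_t\le3D_t+\Lambda\int_{\mathbb B_{R+2}}h_t(p)\,\mathbf 1\{\langle p,g_t\rangle>K\}\,d\gamma(p).$$

Apply Lemma 1 to the sequence consisting of $0$, the functions $U_t$ at active times, and $U_{T+1}$. Give its first step any direction and offset $0$, so that step has $q=0$. Each later decrement of this sequence dominates the corresponding $h_t$.

Gaussian concentration gives $\Pr(|X|>R)\le e^{-3d}\le1/\Lambda$, and $\sum_th_t\le B$ pointwise. Therefore $\Omega=\sum_t\omega_t$ satisfies
$$\Omega\le3B+\Lambda\varepsilon(B+2\Lambda\Omega)+B.$$
With $\varepsilon=1/(4\Lambda^2)$, this gives $\Omega\le9B$. The service cost is at most $18\kappa B$, and the total cost is at most $32\kappa B$. □

### C. Proof of Lemma 1

We move a Gaussian point backwards in time, using only the direction $g_t$ at step $t$. Auxiliary coordinates keep it in a bounded region. The random rotations are in the spirit of Kac's walk [15], and (14) uses the Maurey–Pisier rotation argument [16].

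By mollification, we may assume that the $U_t$ are smooth on $\mathbb B_{R+2}$. Put
$$\alpha=\varepsilon/4,\qquad w_t=q_t+\int_{\mathbb B_{R+1}}h_t\,d\gamma,$$
so that $\sum_tw_t\le B+\sum_tq_t$. Let $\phi$ be the standard normal density on $\mathbb R$.

*Step 1: the walk.* Let $e_1,\dots,e_T$ be independent uniform unit vectors in $\mathbb R^d$. Let $O_t$ rotate $\mathbb R^{2d}$ by the angle $\alpha$ in the plane spanned by $(g_t,0)$ and $(0,e_t)$. Take an independent standard Gaussian $X_T$, and put $X_{t-1}=O_tX_t$. Write $X_t=(\theta_t,\xi_t)$, and orient the rotations so that
$$\theta_{t-1}=A_t\theta_t+\sin\alpha\,\langle\xi_t,e_t\rangle g_t,\qquad A_t=I-(1-\cos\alpha)g_tg_t^\top.$$
Each $X_t$ is standard Gaussian and independent of $(e_1,\dots,e_T)$. The event $\mathcal E=\{|X_t|\le R\}$ does not depend on $t$.

For $|X|\le R$, let $k_t(X)$ be the integral of $|u_t|$, with respect to arc length, along the first component of the rotation from $X$ to $O_tX$. Put $k_t(X)=0$ otherwise. If $X$ is standard Gaussian, then at each intermediate angle the first component is standard Gaussian. Its velocity is $g_t$ times an independent standard normal variable. Hence
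$$\mathbb Ek_t(X_t)\le\alpha q_t. \tag{14}$$

*Step 2: windows.* Put $\Pi_{t,j}=A_{t+1}\cdots A_j$, with $\Pi_{j,j}=I$. Since $A_l^2=I-\sin^2\!\alpha\,g_lg_l^\top$, telescoping gives
$$\sin^2\!\alpha\sum_{t<l\le j}\Pi_{t,l-1}g_lg_l^\top\Pi_{t,l-1}^\top=I-\Pi_{t,j}\Pi_{t,j}^\top. \tag{15}$$
Taking traces and using $A_jg_j=\cos\alpha\,g_j$, we obtain
$$\sum_{j\ge t}|\Pi_{t,j}g_j|^2\le1+d\cot^2\!\alpha\le d/\sin^2\!\alpha.$$
Let $a_j$ be the largest $t\in[0,j)$ with $|\Pi_{t,j}g_j|\le1/R$, or $0$ if there is none. The *window* of $j$ is $I_j=\{a_j+1,\dots,j\}$. Every step lies in at most $N=R^2d/\sin^2\!\alpha$ windows.

*Step 3: comparison with typical paths.* Fix $j$, and put $s_j=\langle\theta_j,g_j\rangle$. For $t\le j$, define
$$Y_t=(r_t,r'_t)=O_{t+1}\cdots O_j(g_j,0),\qquad X_t(\sigma)=X_t+(\sigma-s_j)Y_t.$$
Let $\theta_t(\sigma)$ be the first component of $X_t(\sigma)$. These paths follow the same rotations as $X_t$ and are independent of $s_j$.

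Work on $\mathcal E_j=\mathcal E\cap\{s_j>K\}$. There, $|X_t(\sigma)|\le R$ for all $\sigma\in[-1,s_j]$. Take an independent $\nu$ uniform on $[0,1]$, put $\lambda=s_j-\nu$, and define
$$\Delta_tU=U(\theta_t)-(1+\lambda)U(\theta_t(\nu))+\lambda U(\theta_t(\nu-1)).$$
This expression vanishes for affine $U$ and is nonnegative for convex $U$.

Put $\beta_{j,t}=\Delta_tU_{t+1}\ge0$. Integrating the derivative of $U_t-b_t\langle g_t,\cdot\rangle$ along the three paths gives
$$\Delta_tU_t\le\beta_{j,t-1}+k_t(X_t)+(1+\lambda)k_t(X_t(\nu))+\lambda k_t(X_t(\nu-1)).$$
Since $\Delta_th_t=\Delta_tU_t-\beta_{j,t}$ and $h_t\ge0$, summing over the window yields
$$\sum_{t\in I_j}h_t(\theta_t)\le\beta_{j,a_j}+\sum_{t\in I_j}\big(k_t(X_t)+2s_jL_{j,t}\big), \tag{16}$$
where
$$L_{j,t}=h_t(\theta_t(\nu))\mathbf 1\{|X_t(\nu)|\le R\}+k_t(X_t(\nu))+k_t(X_t(\nu-1)).$$
Given the rotations, the laws of $X_t(\nu)$ and $X_t(\nu-1)$ are at most $1/\phi(1)<5$ times the standard Gaussian law. The variable $L_{j,t}$ is independent of $s_j$. Thus
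$$\mathbb E[s_jL_{j,t};\mathcal E_j]\le Ce^{-K^2/2}w_t. \tag{17}$$

*Step 4: the start of a window.* We claim that
$$\mathbb E[\beta_{j,a_j};\mathcal E_j]\le Cd^2e^{-cK^2}\sum_{t\in I_j}w_t. \tag{18}$$
If $a_j=0$, the left side vanishes because $U_1=0$. Otherwise write $a=a_j$, $r=r_a$ and $U=U_{a+1}$. By convexity along the line $\theta_a(\sigma)$,
$$\beta_{j,a}\le s_j\int_{-1}^{s_j}r^\top\nabla^2U(\theta_a(\sigma))\,r\,d\sigma.$$
Integrate first over $s_j$, using $\int_x^\infty s\phi(s)\,ds=\phi(x)$. Then regard $\sigma$ as a value of $s_j$. This gives
$$\mathbb E[\beta_{j,a};\mathcal E_j]\le\mathbb E\big[\varpi(s_j)\,r^\top\nabla^2U(\theta_a)\,r;\ |\theta_a|\le R\big], \tag{19}$$
where
$$\varpi(\sigma)=\mathbf 1\{\sigma\ge-1\}\frac{\phi(\max\{K,\sigma\})}{\phi(\sigma)}\le\min\{1,e^{(\sigma^2-K^2)/2}\}.$$

Unrolling the rotations gives
$$r=\Pi_{a,j}g_j+\sin\alpha\sum_{t\in I_j}\langle r_t',e_t\rangle\,\Pi_{a,t-1}g_t.$$
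The vector $r'_t$ depends only on $e_{t+1},\dots,e_j$ and has norm at most $1$. Given those vectors, the moment generating function of $\langle r'_t,e_t\rangle$ at $x$ is at most $e^{x^2/(2d)}$. By (15), for every $v$,
$$\mathbb E\exp\langle v,r-\Pi_{a,j}g_j\rangle\le\exp\frac{v^\top(I-\Pi_{a,j}\Pi_{a,j}^\top)v}{2d}. \tag{20}$$

Condition on $\theta_a=p$ with $|p|\le R$. This leaves the joint law of $\xi_a$ and the rotations unchanged, and $s_j=\langle p,r\rangle+\langle\xi_a,r_a'\rangle$. By (20) and the choice of $a$, the variable $s_j$ has conditional mean in $[-1,1]$. It is subgaussian with variance parameter at most $R^2/d+1=17$. Splitting at $|s_j|=K/2$ gives
$$\mathbb E[\varpi(s_j)^2\mid\theta_a=p]\le Ce^{-cK^2}.$$

Define $Q_t=I-\Pi_{t,j}(I-g_jg_j^\top)\Pi_{t,j}^\top$, so that $0\preceq Q_t\preceq I$. Inequality (20) also gives $(\mathbb E\langle v,r\rangle^4)^{1/2}\le Cv^\top Q_av$.

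Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $\mathbb B_R$ and to $0$ outside $\mathbb B_{R+1}$. Choose it with gradient and Hessian of norm at most $C$, and put $H_t=\int\nabla^2U_t\,\chi_0\,d\gamma$. Apply Cauchy–Schwarz along each eigenvector of $\nabla^2U(p)\succeq0$, and integrate over $p$. The right side of (19) is at most
$$Ce^{-cK^2}\operatorname{tr}(Q_aH_{a+1}).$$

It remains to bound this trace. Integrating by parts once and twice, respectively, gives
$$|H_tg_t|\le CRw_t,\qquad\|H_t-H_{t+1}\|_{\rm op}\le CR^2w_t.$$
Since $I-Q_{t-1}=A_t(I-Q_t)A_t$, we can write $Q_{t-1}-Q_t=g_tv^\top+vg_t^\top$ with $|v|\le2$. Therefore
$$\operatorname{tr}(Q_{t-1}H_t)-\operatorname{tr}(Q_tH_{t+1})\le Cd^2w_t\qquad(a<t<j).$$
Finally, $Q_{j-1}=g_jg_j^\top$, so $\operatorname{tr}(Q_{j-1}H_j)\le CRw_j$. Summing proves (18).

*Step 5: covering.* For each outcome in $\mathcal E$, consider the windows $I_j$ with $s_j>K$. Choose a minimal subfamily with the same union. Since these are intervals, the subfamily covers each step at most twice.

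Sum (16) over this subfamily. The left side is at least $\sum_{j:s_j>K}h_j(\theta_j)$, and each $k_t(X_t)$ is counted at most twice. All other terms are nonnegative, so their sums may be extended to every $j$ with $s_j>K$. Taking expectations and using (14), (17), (18) and Step 2, we obtain
$$\sum_j\mathbb E[h_j(\theta_j);\mathcal E_j]\le2\alpha\sum_tq_t+Cd^2Ne^{-cK^2}\sum_tw_t.$$
Here $2\alpha=\varepsilon/2$ and $N=O(d^2/\varepsilon^2)$. A choice of $K=O(\sqrt{\log(2d/\varepsilon)})$ makes the last coefficient at most $\varepsilon/2$. □

### D. Proof of Theorem 4

All frames below have one slot.

For the term $\rho\sqrt n$, we use the hypercube construction of [2]. Draw $v$ uniformly from $\{-1,1\}^n$. In frame $t\le n$, charge $\rho|y^{(t)}-v^{(t)}|$, where the superscript selects a coordinate. Every algorithm pays at least $\rho$ per frame in expectation. Moving to $v$ at the start costs $\sqrt n$, so the ratio is at least $\rho\sqrt n$.

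For the term $d$, we use [5, Theorem 1]: for $k\ge2$, every possibly randomized algorithm for chasing convex bodies in a $k$-dimensional normed space has competitive ratio at least $ck$. Imposing the requested bodies as hard constraints on $z$ gives the bound $\Omega(m)$.

To obtain $\Omega(n)$, replace each request $\mathcal K_i\subseteq\mathbb R^n$ by $\lceil2/\rho\rceil$ frames with cost $\rho\operatorname{dist}(y,\mathcal K_i)$. A chaser simulates these frames, selects the played point $\hat y_i$ nearest to $\mathcal K_i$, and moves to its projection onto $\mathcal K_i$. With $\hat y_0=0$, its movement is at most
$$\sum_i|\hat y_i-\hat y_{i-1}|+2\sum_i\operatorname{dist}(\hat y_i,\mathcal K_i)\le\mathrm{ALG}.$$
Also, $\mathrm{OPT}$ is at most the offline chasing cost. This gives $\Omega(n)$. Dimensions below $2$ are covered by the trivial bound $1$. Taking the largest of the three bounds proves the theorem. □

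## References

[1] W. You, L. Jiao, S. Bhattacharya, and Y. Zhang, "Dynamic distributed edge resource provisioning via online learning across timescales," in *IEEE SECON*, 2020.

[2] J. Friedman and N. Linial, "On convex body chasing," *Discrete & Computational Geometry*, vol. 9, pp. 293–321, 1993.

[3] M. Sellke, "Chasing convex bodies optimally," in *ACM-SIAM SODA*, 2020; arXiv:1905.11968.

[4] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," in *ACM-SIAM SODA*, 2020.

[5] N. Christianson, "A linear lower bound for convex body chasing in every norm," arXiv:2610.32670, 2026.

[6] Z. Chen, Y. Liang, and X. Wang, "Chasing nested convex bodies optimally," arXiv:2612.21049, 2026.

[7] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *ACM-SIAM SODA*, 2020.

[8] M. Lin, A. Wierman, L. Andrew, and E. Thereska, "Dynamic right-sizing for power-proportional data centers," in *IEEE INFOCOM*, 2011.

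[9] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *ACM-SIAM SODA*, 2014.

[10] G. Goel, N. Chen, and A. Wierman, "Thinking fast and slow: Optimization decomposition across timescales," in *IEEE CDC*, 2017.

[11] J. Liu, C. E. Koksal, and M. Shi, "Bi-level online provisioning and scheduling with switching costs and cross-level constraints," arXiv:2601.18936, 2026.

[12] W. Pan, G. Shi, Y. Lin, Y. Yue, and A. Wierman, "Online optimization with feedback delay and nonlinear switching cost," *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.

[13] H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang, "Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory," arXiv:2602.06902, 2026.

[14] S. Sakaue, "Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization," arXiv:2611.27572, 2026.

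[15] M. Kac, "Foundations of kinetic theory," in *Third Berkeley Symposium on Mathematical Statistics and Probability*, 1956.

[16] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Mathematics 1206, Springer, 1986.
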